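# SHARP RATES FOR GOAL-ORIENTED COMPUTATION IN CONTROL CONSTRAINED OPTIMAL CONTROL OF THE PLANAR POISSON EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed control of the Poisson equation on a polygon, with a positive $C^2$ upper bound on the control and a bounded desired state. We determine the smallest worst-case error of any deterministic method that evaluates $n$ adaptively chosen integrals involving the desired state. This error is of order $n^{-1}$ for the control and $n^{-2}$ for the optimal value. If strict complementarity is not assumed, the optimal value is essentially the only linear or quadratic goal that can be computed faster than the entire control. If the complementarity gap is below $\tau$ only on a set of measure $O(\tau^\kappa)$, then on the unit square the best exponent for nonconstant smooth linear goals is $\min\{(1+\kappa)/(1-\kappa),4\}$, up to logarithms when $\kappa\ge1/2$. For $\kappa<1/2$ it is attained, in terms of degrees of freedom, by an adaptive finite element method of degree five. The method needs a bound on the data, but not $\kappa$.

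**Key words.** adaptive finite element method, control constraints, goal-oriented adaptivity, strict complementarity, lower bounds

**AMS subject classifications.** 49M25, 65N30, 65N50, 65Y20

## 1. Introduction

Goal-oriented methods rest on the expectation that one number derived from the solution of a differential equation is much cheaper than the solution itself. The dual-weighted residual approach [2, 3] explains why: the error in the goal is a product of a primal and a dual error. For linear elliptic equations, adaptive methods are known to converge with the sum of the primal and dual rates [1, 7, 17].

We ask what remains of this gain for the problem

$$
\text{minimize } J(y,u)=\tfrac12\|y-z\|^2+\tfrac\alpha2\|u\|^2\quad\text{subject to}\quad -\Delta y=u+f,\quad y\in H_0^1(\Omega),\quad u\le b. \tag{P}
$$

Hintermüller and Hoppe [11] took the optimal value as the goal. They showed that the constraint adds a weighted mismatch in complementarity to the error representation. They did not assume strict complementarity, and one of their test problems violates it. Vexler and Wollner [22] derived estimators for other goals. Neither paper proves convergence rates, and the optimality results for (P) in [9, 10] concern norms of the error. We are not aware of an earlier determination of the best possible rate for goals of (P).

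A simple identity shows that the gain is in danger. Let $p^*$ be the adjoint state and $\lambda^*$ the multiplier. Suppose that $u^*=b$ and $\lambda^*=0$ on the support of some $\varphi\ge0$. For any approximation with $u_h=\min\{b,p_h/\alpha\}$, the error in the linear functional $(\varphi,2\alpha u-p)$ equals $\int_\Omega\varphi|p^*-p_h|$. Thus the error in a linear functional has become a norm of the error.

We measure degeneracy by the exponent $\kappa\in[0,1]$ in

$$
\big|\{\alpha(b-u^*)+\lambda^*\le\tau\}\big|\le M\tau^\kappa\qquad\text{for all }\tau>0. \tag{1.1}
$$

For $\kappa=0$ and $M\ge|\Omega|$ this is no restriction. A nondegenerate free boundary gives $\kappa=1$. We admit every deterministic method that evaluates $n$ adaptively chosen integrals $\int_\Omega\Phi(x,z(x))\,dx$. This covers load vectors, residual norms and data oscillations, and hence the usual adaptive finite element methods with $O(n)$ degrees of freedom in total.

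Let $b\in C^2(\bar\Omega)$ be positive, let $f$ be bounded and let $M$ be large. Over all $z$ with $\|z\|_\infty\le M$ and (1.1), the best worst-case errors are as follows.

| Quantity | Assumptions | Best error |
|---|---|---|
| control, in $L^2$ | polygon, any $\kappa$ | $n^{-1}$ |
| optimal value | polygon, any $\kappa$ | $n^{-2}$ |
| linear or quadratic goal not equivalent to the optimal value | polygon, $\kappa=0$ | $n^{-1}$ |
| nonconstant smooth linear goal | square, $\kappa<1/2$ | $n^{-\beta(\kappa)}$ |
| nonconstant smooth linear goal | square, $\kappa\ge1/2$ | $n^{-\beta(\kappa)}$, up to logarithms |

Here

$$
\beta(\kappa)=\min\Big\{\frac{1+\kappa}{1-\kappa},\,4\Big\},\qquad\beta(1)=4. \tag{1.2}
$$

Among linear and quadratic goals, the one chosen in [11] is therefore essentially the only one for which the worst-case rate improves without some form of strict complementarity. For smooth linear goals on the square, the rate of the control is at least doubled exactly when $\kappa\ge1/3$. We count integrals and degrees of freedom, not arithmetic operations, and we do not treat randomized methods.

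Several tools come from elsewhere. Conditions like (1.1) are standard for bang-bang controls [5, 23]. They appear in statistics as margin conditions [15], and refining where a sign is still uncertain is the principle of active learning [4, 16]. Lower bounds by indistinguishable inputs are classical [21]. Our pointwise estimates follow the ideas of [6, 18, 19].

Section 2 contains an error representation and the results for general polygons. The adaptive method is analyzed in section 3, and section 4 treats $\kappa\ge1/2$. The finite element estimates are proved in the appendix.

*Notation.* We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the $L^1$- and $L^\infty$-norms. Further, $g^\pm=\max\{\pm g,0\}$, $|U|$ is the measure of $U$, and $B(x,s)$ is the disc of radius $s$ about $x$. The operator $S$ is the inverse of the Dirichlet Laplacian $-\Delta$. Constants $C,c>0$ may depend on the fixed problem data, $M$, $\kappa$, the goal and the polynomial degree. They do not depend on $z$, $n$ or the mesh. The symbol $\simeq$ denotes two-sided bounds with such constants.

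## 2. Error bounds for arbitrary methods

### 2.1. Error representation

Let $\Omega\subset\mathbb R^2$ be a bounded connected polygonal domain with boundary $\Gamma$. Let $\alpha>0$, $f\in L^\infty(\Omega)$ and $b\in C^2(\bar\Omega)$ with $b>0$ on $\bar\Omega$. These data are fixed and known, and the input is $z\in L^\infty(\Omega)$. The solution of (P) is characterized by [11, (2.1)]

$$
y^*=S(u^*+f),\quad p^*=S(z-y^*),\quad u^*=\min\{b,p^*/\alpha\},\quad\lambda^*=p^*-\alpha u^*. \tag{2.1}
$$

We call $w=p^*-\alpha b$ the *switching function* and $v=\alpha(b-u^*)$ the *slack*. The quantity in (1.1) is $|w|$. With $K=S^2/\alpha$, the system becomes

$$
w=q+Kv,\qquad v=w^-,\qquad\text{where } q=Sz-S^2(f+b)-\alpha b. \tag{2.2}
$$

The operator $K$ is symmetric, positive and compact on $L^2(\Omega)$, and it is bounded from $L^2(\Omega)$ to $L^\infty(\Omega)$. For every $q\in L^2(\Omega)$ the first two equations in (2.2) have a unique solution, because they are the optimality system of

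$$
\max_{v\ge0}\{-(q,v)-E(v)\},\qquad E(v)=\tfrac12(v+Kv,v). \tag{2.3}
$$

By complementarity the maximum equals $E(v)$ at the solution. Expanding the reduced objective about $u^*$ and using $(\lambda^*,b-u^*)=0$ gives

$$
J^*:=J(y^*,u^*)=J(S(b+f),b)-E(v)/\alpha. \tag{2.4}
$$

**Lemma 2.1.**

(a) *For measurable $0\le\chi\le1$, the operator $I+K\chi$ is invertible on $L^2(\Omega)$. If $e+K\chi e=g$, then $\|\chi e\|\le\|\sqrt\chi\,g\|$ and $\|e-g\|_\infty\le C\|\sqrt\chi\,g\|$.*

(b) *The solutions of (2.2) for $q$ and $q'$ satisfy*

$$
v-v'=-\chi(w-w'),\qquad(I+K\chi)(w-w')=q-q' \tag{2.5}
$$

*for some $0\le\chi\le1$. One can take $\chi=1$ where $w,w'<0$ and $\chi=0$ where $w,w'>0$. In particular, $\|v-v'\|\le\|q-q'\|$.*

(c) *Let $\chi$ be the characteristic function of a measurable set $\mathcal I$, let $\psi\in L^2(\Omega)$, and put $\omega=(I+K\chi)^{-1}\psi$. Let $\mu=|w|$ on the symmetric difference of $\mathcal I$ and $\{w<0\}$, and $\mu=0$ elsewhere. Then*

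$$
(I+\chi K)v=\mu-\chi q,\qquad(\psi,v)=-(\chi\omega,q)+(\omega,\mu). \tag{2.6}
$$

*Proof.* Testing $e+K\chi e=g$ with $\chi e$ gives $\|\sqrt\chi\,e\|\le\|\sqrt\chi\,g\|$. The bounds in (a) and injectivity follow, and the Fredholm alternative gives invertibility. In (b), take for $-\chi$ the difference quotient of $\xi\mapsto\xi^-$. In (c) we have $\mu=v+\chi w$. Inserting (2.2) gives the first identity, and testing it with $\omega$ gives the second. ∎

The term $-(\chi\omega,q)$ is the value produced by one primal-dual active set step [12] with inactive set $\mathcal I$. Its entire error is the weighted mismatch $(\omega,\mu)$. This is the counterpart, for an arbitrary linear goal, of the term found in [11].

A *quadratic goal* is a continuous polynomial $G(y,u)$ of degree at most two on $H_0^1(\Omega)\times L^2(\Omega)$. On pairs satisfying the state equation it has the form

$$
G(v)=g_0+(\psi,v)+\tfrac12(Av,v), \tag{2.7}
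$$

with $\psi\in L^2(\Omega)$ and $A$ bounded and symmetric. We call $G$ *exceptional* if $\psi=0$ and $A$ is a scalar multiple of $I+K$. By (2.4), an exceptional goal is either constant or equivalent to $J^*$ up to one integral of the input.

### 2.2. Indistinguishable inputs

Let $M\ge|\Omega|$, and let $Z_\kappa$ be the set of all $z$ with $\|z\|_\infty\le M$ and (1.1). These sets decrease as $\kappa$ grows.

A *query* returns $\int_\Omega\Phi(x,z(x))\,dx$. Here $\Phi$ is any Borel function on $\Omega\times[-M,M]$ that is dominated by an integrable function of $x$. A *method* makes $n$ queries, each depending arbitrarily on the previous answers, and outputs an arbitrary function of the answers. We write $e_n(G,\kappa)$ for the infimum over all methods of the worst-case error on $Z_\kappa$. For the control, the error is measured in $L^2(\Omega)$.

Let $\phi(x)=((1-|x|^2)^+)^2$, so that $\phi\in W^{2,\infty}(\mathbb R^2)$ and $|\Delta\phi|\le8$. Given disjoint discs $B_i=B(x_i,s)\subset\Omega$, $1\le i\le m$, put $\phi_i(x)=s^2\phi((x-x_i)/s)$.

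**Lemma 2.2.** *Let $\|z_0\|_\infty\le M-8$ and $m\ge2n+2$. Prescribe one homogeneous linear condition on $a\in\mathbb R^m$. For every method with $n$ queries there is an $a\in[-1,1]^m$ that satisfies this condition, has at least $m/2$ entries of modulus one, and has the following property. Put $d=\sum_ia_i\phi_i$. There are two sequences of inputs, bounded by $M$ and converging weakly-star to $z_0$ and to $z_1=z_0-\Delta d$, on all of which the method returns the same output.*

*Proof.* Run the method and answer its $j$th query by

$$
\tfrac12\int_\Omega\big[\Phi_j(x,z_0+8)+\Phi_j(x,z_0-8)\big]\,dx.
$$

Put $g_j=[\Phi_j(\cdot,z_0+8)-\Phi_j(\cdot,z_0-8)]/16\in L^1(\Omega)$. The answers are correct for every input $z_0+\sigma$ with $|\sigma|=8$ a.e. and $\int g_j\sigma=0$ for all $j$.

The prescribed condition and the $n$ conditions $\int g_j\Delta d=0$ cut a nonempty polytope out of $[-1,1]^m$. Let $a$ be a vertex. It has at least $m-n-1\ge m/2$ entries of modulus one.

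Lyapunov's convexity theorem [14] states that, given $|\delta|\le8$ and finitely many integrable functions, some $\sigma$ with $|\sigma|=8$ has the same integrals against them as $\delta$. Apply it to $\delta=0$ and to $\delta=-\Delta d$, using the $g_j$ and the characteristic functions of the cells of a partition of $\Omega$. As the cell diameters tend to zero, $\sigma$ converges weakly-star to $\delta$. ∎

We choose $z_0$ through its switching function. By (2.1), every $w_0\in W^{2,\infty}(\Omega)$ that equals $-\alpha b$ near $\Gamma$ is the switching function of the bounded input

$$
z_0=S(f+b-w_0^-/\alpha)-\Delta(w_0+\alpha b). \tag{2.8}
$$

Call $w_*\in C^2(\bar\Omega)$ a *regular profile* if $w_*=-\alpha b$ near $\Gamma$ and $\nabla w_*\ne0$ on $\{w_*=0\}$. Given such a profile, fix a compact neighborhood $D\subset\Omega$ of $\{w_*\ge0\}$ and put $\|e\|_X=\|e\|_\infty+\|\nabla e\|_{L^\infty(D)}$. Near each zero of $w_*$ some directional derivative is bounded away from zero. Hence

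$$
|\{|w_*+e|\le\tau\}|\le C\tau\qquad\text{for all }\tau>0,\text{ if }\|e\|_X\text{ is small}. \tag{2.9}
$$

For the inputs $z_0,z_1$ of Lemma 2.2 we have $q_1=q_0+d$. Lemma 2.1(b) and interior regularity give

$$
w_1=w_0+d+e,\qquad e=K(v_1-v_0),\qquad\|e\|_X\le C\|d\|. \tag{2.10}
$$

The operator $S$ maps weakly-star convergent sequences in $L^\infty(\Omega)$ to sequences that converge in $\|\cdot\|_X$. So the switching functions of the two sequences converge in this norm to $w_0$ and $w_1$. If the sequences eventually lie in $Z_\kappa$, the worst-case error of the method is at least $\frac12|G(v_1)-G(v_0)|$. All our lower bounds are obtained in this way.

### 2.3. The control and the optimal value

**Theorem 2.3.** *For sufficiently large $M$ and every $\kappa\in[0,1]$,*

$$
e_n(u^*,\kappa)\simeq n^{-1},\qquad e_n(J^*,\kappa)\simeq n^{-2}.
$$

*Moreover, $e_n(G,\kappa)\le Cn^{-1}$ for every quadratic goal, and $e_n(G,\kappa)\le Cn^{-2}$ for every exceptional one.*

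*Proof.* By (2.4) we may replace $J^*$ by $E$ at the cost of one query. Let $\Pi_n$ be the orthogonal projection onto the first $n$ Dirichlet eigenfunctions. By comparison with a square containing $\Omega$, the $j$th eigenvalue of $S$ is at most $C/j$. Query $\Pi_nz$, and let $q',v'$ belong to this input. Then

$$
\|v-v'\|\le\|q-q'\|\le C/n. \tag{2.11}
$$

This proves the upper bounds of order $n^{-1}$. Inserting each maximizer into the other problem (2.3) gives

$$
0\le E(v)-E(v')+(v',q-q')\le(v'-v,q-q')\le Cn^{-2}.
$$

The correction $(v',q-q')$ costs one more query, so the upper bounds of order $n^{-2}$ follow.

For the lower bounds take $w_0=w_*=-\alpha b$. Use $m=2n+2$ discs of radius $s\simeq n^{-1/2}$ and the condition $(v_0,d)=0$. Then $\|d\|\simeq n^{-1}$. For large $n$, (2.10) shows that $w_1\le-c$, so both sequences eventually lie in $Z_1$. Since (2.2) is linear when $w<0$,

$$
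v_1-v_0=-(I+K)^{-1}d,\qquad E(v_1)-E(v_0)=\tfrac12((I+K)^{-1}d,d)\ge cn^{-2}.
$$

Small $n$ are covered, here and below, by the monotonicity of $e_n$. ∎

### 2.4. All other goals

For a regular profile $w_*$, let $v_*=w_*^-$ and let $\chi_*$ be the characteristic function of $\{w_*<0\}$. The *weight* of the goal (2.7) at $w_*$ is

$$
\omega_*=(I+K\chi_*)^{-1}(\psi+Av_*).
$$

**Lemma 2.4.** *If $\omega_*=0$ a.e. on $\{w_*>0\}$ for every regular profile, then $G$ is exceptional.*

*Proof.* Put $\psi_0=(I+K)^{-1}\psi$ and $A_0=(I+K)^{-1}A$. The hypothesis gives $\chi_*\omega_*=\omega_*$. Hence $\omega_*=\psi_0+A_0v_*$, and this function vanishes a.e. on $\{w_*>0\}$.

Let $\varphi,\zeta\in C_0^\infty(\Omega)$ with $\varphi\ge0$ and $0\le\zeta\le1$, and consider

$$
w_*=\zeta(\delta-\varphi)-(1-\zeta)\alpha b. \tag{2.12}
$$

By Sard's theorem for the $C^2$ function $\varphi+(1-\zeta)\alpha b/\zeta$ on $\{\zeta>0\}$, this is a regular profile for almost every $\delta>0$. It is positive where $\zeta=1$ and $\varphi=0$. Let $\delta\to0$ and let the sets $\{\zeta=1\}$ exhaust $\Omega$. Then $v_*\to\varphi$ in $L^2(\Omega)$, so

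$$
\psi_0+A_0\varphi=0\qquad\text{a.e. on }\{\varphi=0\}.
$$

Taking $\varphi=0$ gives $\psi=0$. By approximation, $A_01_U$ vanishes a.e. outside $U$, first for open and then for measurable $U$. Applying this to $U$ and its complement gives $A_01_U=1_UA_01$. Thus $A_0$ is multiplication by the function $a=A_01$, which is bounded because $A_0$ is.

The symmetry of $A=(I+K)a$ now means $Ka=aK$. Since $\Omega$ is connected, the kernel of $K$ is strictly positive. Hence $a$ is constant. ∎

**Theorem 2.5.** *Let $G$ be a quadratic goal that is not exceptional, and let $0\le\kappa<1$. For sufficiently large $M$,*

$$
e_n(G,\kappa)\ge c\,n^{-(1+\kappa)/(1-\kappa)}.
$$

*In particular, $e_n(G,0)\simeq n^{-1}$.*

*Proof. Step 1: construction.* By Lemma 2.4 there are a regular profile $w_*$ and a Lebesgue point $x_0$ of $\omega_*$ with $w_*(x_0)>0$ and $\omega_*(x_0)\ne0$. Fix a smooth cutoff $0\le\zeta\le1$ that equals one near $x_0$ and is supported in $\{w_*>0\}$. Define $s$ and $\ell$ by

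$$
\ell=\ell_0s^\kappa,\qquad\ell/s=C_1\sqrt n.
$$

Here $\ell_0$ is a small constant. The absolute constant $C_1$ is so large that $B=B(x_0,\ell)$ contains $m=2n+2\simeq(\ell/s)^2$ disjoint discs $B_i$ of radius $s$. Put

$$
w_0=(1-\zeta)w_*+\zeta\big(s^2+\operatorname{dist}(\cdot,B)^2\big)-3\sum_i\phi_i.
$$

These functions are uniformly bounded in $W^{2,\infty}(\Omega)$, so the inputs (2.8) are uniformly bounded. On $\operatorname{supp}\zeta\setminus\bigcup_iB_i$ we have $w_0\ge s^2$ and $w_0\ge c\operatorname{dist}(\cdot,B)^2$. Apply Lemma 2.2 with the condition $\sum_ia_i=0$. Then $\|d\|\le C\ell s^2$.

*Step 2: the inputs lie in $Z_\kappa$.* By (2.10), it suffices to verify (1.1) for all $w=w_0+d+e$ with arbitrary $|a_i|\le1$ and $\|e\|_X\le C\ell s^2$. For small $\ell_0$ we have $\|e\|_X\le s^2/4$. We may assume $\tau\le1$. Outside $\operatorname{supp}\zeta$ the bound (2.9) applies, so consider points of $\operatorname{supp}\zeta$ with $|w|\le\tau$.

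If $\tau\ge s^2/4$, these points lie within $C\sqrt\tau$ of $B$. Their measure is at most $C(\ell^2+\tau)\le C\tau^\kappa$.

If $\tau<s^2/4$, they lie in the discs $B_i$, where $w_0+d=s^2-(3-a_i)\phi_i$. More precisely, they lie in the annuli $s^2/8\le\phi_i\le3s^2/4$. There the radial derivative of $w$ is at least $cs$. So their measure is at most

$$
Cm\tau\le Cs^{2\kappa}\,\tau/s^2\le C\tau^\kappa.
$$

*Step 3: the goal values differ.* Let $\mu_0,\mu_1$ be the mismatches of $w_0,w_1$ relative to $\chi_*$. We have $\chi_*d=0$ and $\|v_0-v_*\|+\|v_1-v_*\|\le C\ell s^2$. Expanding $G$ about $v_*$ and using (2.6) gives

$$
G(v_1)-G(v_0)=(\omega_*,\mu_1-\mu_0)+O(\ell^2s^4).
$$

Outside $B$ we have $\mu_0=0$, while $\mu_1\le|e|$ is supported in $\{|w_*|\le|e|\}$. By (2.9), this region contributes $O((\ell s^2)^{3/2})$. Since $s\le\ell$, this is $O(\ell^{5/2}s^2)$.

On $B$ we have $\mu_1-\mu_0=(w_0+d)^--w_0^-+O(\ell s^2)$, which is $O(s^2)$. Because $x_0$ is a Lebesgue point,

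$$
G(v_1)-G(v_0)=\omega_*(x_0)\,s^4\sum_i\big(F(a_i)-F(0)\big)+o(1)\,\ell^2s^2.
$$

Here $F(a)=\int_{\mathbb R^2}((3-a)\phi-1)^+$, and $o(1)\to0$ as $\ell_0\to0$, uniformly in $n$.

The function $F$ is strictly convex on $[-1,1]$, since $F'(a)=-\int_{\{(3-a)\phi>1\}}\phi$ is strictly increasing. As $\sum_ia_i=0$ and at least half of the $a_i$ have modulus one, the sum is at least $cm$. Fixing $\ell_0$ small, we obtain

$$
|G(v_1)-G(v_0)|\ge c\,\ell^2s^2\simeq s^{2+2\kappa}\simeq n^{-(1+\kappa)/(1-\kappa)}.
$$

The last assertion follows with Theorem 2.3. ∎

Two consequences deserve mention.

(i) The control cost $\frac\alpha2\|u\|^2$ has $\psi=-b\ne0$ and is not exceptional. On $Z_0$ its best error is of order $n^{-1}$. By subtraction the same holds for the tracking term $\frac12\|y^*-z\|^2$. The objective can thus be computed with twice the exponent of either of its summands.

(ii) Without the constraint, a linear goal is affine in $z$ and is obtained exactly from one query. With the constraint and $\kappa=0$, every nonconstant linear goal is as expensive as the whole control.

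## 3. Complementarity-based adaptivity

From now on $\Omega=(0,1)^2$, and $G$ is a *smooth linear goal*:

$$
G(y,u)=(\psi_1,y)+(\psi_2,u),\qquad\psi_1,\psi_2\in C^\infty(\bar\Omega).
$$

In (2.7) this gives $A=0$ and $\psi=-(\psi_2+S\psi_1)/\alpha$. The goal is *nonconstant* if $\psi\not\equiv0$.

Let $\mathcal C$ be the set of corners. For continuous $g$ define the 1-Lipschitz function

$$
\rho[g](x)=\min\Big\{\operatorname{dist}(x,\mathcal C),\ \min_{x'\in\bar\Omega}\big(|g(x')|^{1/2}+|x-x'|\big)\Big\}.
$$

Away from the corners, $\rho[w]$ is small exactly near points where both the slack and the multiplier are small.

Fix a degree $k\ge2$, put $\theta=4/(k+3)$, and let $\varepsilon>0$ be small. With $t_j=2^{-j}$ and $r_0=1$, perform the following cycle for $j=0,1,\dots$

- **MESH.** Put $h_j=\varepsilon t_j^\theta r_j^{1-\theta}$. Take the maximal dyadic squares whose side does not exceed the minimum of $h_j$ on them. Join the center of each square to all mesh vertices on its boundary.
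- **SOLVE.** Let $V_j\subset H_0^1(\Omega)$ be the Lagrange space of degree $k$ on this triangulation, $N_j$ its dimension and $S_j$ the Galerkin solution operator. Solve the variationally discretized problem [13]
$$
y_j=S_j(u_j+f),\qquad p_j=S_j(z-y_j),\qquad u_j=\min\{b,p_j/\alpha\}.
$$
- **ESTIMATE.** Put $\eta_j=t_j^4N_j$.
- **UPDATE.** Put $r_{j+1}=t_{j+1}+\rho[p_j-\alpha b]$.

Each $r_j$ is 1-Lipschitz with $t_j\le r_j\le2$, so $h_j$ is $\varepsilon$-Lipschitz. The sides of touching squares therefore differ by at most a factor of two. The triangulation is conforming and consists of right isosceles triangles $T$ with diameter $h_T\simeq h_j$ on $T$. In particular $N_j\simeq\int_\Omega h_j^{-2}$. Step $j$ uses $N_j$ queries, and no dual problem for the goal is solved.

For the analysis we write $\rho=\rho[w]$, drop the index from $t,r,h,N$, and mark discrete objects by the subscript $h$. We will show inductively that

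$$
\tfrac12(t+\rho)\le r\le2(t+\rho). \tag{3.1}
$$

Define

$$
\|\varphi\|_*=\|\varphi\|_\infty+\sup\{\rho(x)^i|D^i\varphi(x)|:\rho(x)>2t,\ 1\le i\le k\},\qquad\nu=t^2\int_\Omega(t/r)^{2-2\theta}.
$$

Note that $\nu\le t^2$ and $\nu\simeq\varepsilon^2t^4N$. The following estimates are proved in Appendix A.

**Proposition 3.1.** *Assume (3.1) and $\varepsilon\le\varepsilon_0(k)$. Let $\|g\|_\infty\le1$ and $e=(S-S_h)g$. Then, with $C$ depending only on $k$,*

$$
|e|+|Se|\le Ch^2\quad\text{in }\Omega, \tag{3.2}
$$

$$
|(e,\varphi)|+|(Se,\varphi)|\le C\varepsilon^2\nu\|\varphi\|_*. \tag{3.3}
$$

We also need to convert (1.1) into a bound on the size of the refined region.

**Lemma 3.2.** *If $z\in Z_\kappa$ and $\kappa<1/2$, then $|\{\rho\le s\}|\le Cs^{2\kappa}$ for all $s>0$.*

*Proof.* By (A.2) below and $b\in C^2(\bar\Omega)$, each square $Q\subset\bar\Omega$ of side $s$ carries a quadratic polynomial $P_Q$ with $|w-P_Q|\le C_0s^2$ on $Q$.

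Divide a square into $m^2$ equal closed squares. The zero set of a nonzero quadratic polynomial $P$ consists of a bounded number of points and monotone arcs. It therefore meets at most $C_1m$ of them, with $C_1$ absolute. By compactness of the normalized polynomials, the same holds for the set $\{|P|\le\delta_m\max|P|\}$ with some $\delta_m>0$. Fix $m$ with $C_1m\le\frac12m^{2-2\kappa}$.

Consider the grid squares of side $s_i=m^{-i}$. Call such a square undecided if $\min_Q|w|\le s_i^2$, and let $U_i$ be the number of undecided squares. If $\delta_m\max_Q|P_Q|\ge(C_0+1)s_i^2$, then $Q$ has at most $C_1m$ undecided children. Otherwise $|w|\le Cs_i^2$ on $Q$, and by (1.1) there are at most $Cs_i^{2\kappa-2}$ such squares. Only undecided squares have undecided children, so

$$
U_{i+1}\le\tfrac12m^{2-2\kappa}U_i+Cs_i^{2\kappa-2}.
$$

Hence $U_i\le Cs_i^{2\kappa-2}$. Every point with $\rho\le s_i$ lies within $s_i$ of a corner or of an undecided square, and the claim follows. ∎

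**Theorem 3.3.** *Let $\Omega$ be the unit square and $k\ge2$. Fix $\varepsilon$ sufficiently small, depending only on $k,M,\alpha,b,f$. For every $z$ with $\|z\|_\infty\le M$ and every smooth linear goal,*

$$
|G(y^*,u^*)-G(y_j,u_j)|\le C\eta_j. \tag{3.4}
$$

*If in addition $z\in Z_\kappa$ with $\kappa<\min\{\frac12,\frac{k-1}{k+3}\}$, then*

$$
\eta_j\le C\,(N_0+\dots+N_{j+1})^{-(1+\kappa)/(1-\kappa)}. \tag{3.5}
$$

*Proof.* Condition (3.1) holds for $j=0$. Assume it at step $j$. In Steps 1–3 the constants do not depend on $\varepsilon$.

*Step 1: the residual.* Put $g_1=z-y_h$ and $g_2=u_h+f$. Comparison with the admissible control $u=0$ bounds both functions in $L^2(\Omega)$. By (3.2), $\|S_hg\|_\infty\le C\|g\|+C\varepsilon^2\|g\|_\infty$. Applying this to $y_h$ and $p_h$ and absorbing gives $\|g_1\|_\infty+\|g_2\|_\infty\le C$.

The function $w_h=p_h-\alpha b$ satisfies

$$
w_h=q-R+Kw_h^-,\qquad R=(S-S_h)g_1-S(S-S_h)g_2.
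$$

Proposition 3.1 yields

$$
|R|\le Ch^2,\qquad|(R,\varphi)|\le C\varepsilon^2\nu\|\varphi\|_*. \tag{3.6}
$$

*Step 2: regularity of the weights.* For $\sigma\in[0,1]$, let $w_\sigma$ solve (2.2) with $q-\sigma R$ in place of $q$. This path joins $w$ to $w_h$ and is continuous in $L^\infty(\Omega)$ by Lemma 2.1. Suppose that

$$
|w-w_\sigma|\le(t+\rho)^2/8. \tag{3.7}
$$

On $\{\rho\ge t\}$ we have $|w|\ge\rho^2\ge(t+\rho)^2/4$, so $w$ and $w_\sigma$ have the same strict sign there. The coefficient $\chi$ in (2.5) is therefore constant on $\Omega\cap B(x,\rho(x)/2)$ whenever $\rho(x)>2t$. Such a disc meets at most one side of $\Omega$.

By (2.5), $w-w_\sigma=\sigma e$ with $e=(I+K\chi)^{-1}R$. For bounded $\gamma$ and $\omega=(I+K\chi)^{-1}\gamma$, the symmetry of $K$ gives

$$
(\gamma,\chi e)=(\chi\omega,R). \tag{3.8}
$$

The functions $\xi_1=S(\chi\omega)$ and $\xi_2=K\chi\omega=\gamma-\omega$ vanish on $\Gamma$ and are bounded by Lemma 2.1(a). They solve

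$$
-\Delta\xi_1=\chi(\gamma-\xi_2),\qquad-\Delta\xi_2=\xi_1/\alpha.
$$

Interior and flat-boundary elliptic estimates [8], applied after scaling, give the following statement. Let $\|\gamma\|_\infty\le C$, $\rho(x)>2t$ and $s\le\rho(x)/2$. If $|D^i\gamma|\le C_is^{-i}$ on $\Omega\cap B(x,s)$ for all $i$, then $|D^i(\chi\omega)(x)|\le Cs^{-i}$ for $i\le k$.

*Step 3: the pointwise error.* Fix $x$, and take for $\gamma$ the kernel of $K$ with first argument $x$. Then (3.8) gives $e(x)=R(x)-(\chi\omega,R)$. Let $\zeta$ be a standard cutoff that equals one on $B(x,r(x))$ and is supported in $B(x,2r(x))$.

For $|x'-x|\ge r(x)$, (3.1) gives $\rho(x')\le3|x'-x|$. The kernel bound (A.1) and Step 2 therefore show that $\|(1-\zeta)\chi\omega\|_*\le C$. On $\operatorname{supp}\zeta$ we have $h\le3h(x)$. Splitting $\chi\omega$ with $\zeta$ and using both parts of (3.6), we obtain

$$
|e(x)|\le Ch(x)^2+C\varepsilon^2\nu\le C\varepsilon^2(t+\rho(x))^2.
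$$

Fix $\varepsilon$ with $C\varepsilon^2\le1/16$. Then (3.7) implies the same bound with $1/16$ in place of $1/8$. Continuity in $\sigma$ yields

$$
|w-w_h|\le(t+\rho)^2/16. \tag{3.9}
$$

*Step 4: the induction.* By (3.9) and $\rho\le|w|^{1/2}$,

$$
\big||w_h|^{1/2}-|w|^{1/2}\big|\le\tfrac14\big(t+|w|^{1/2}\big).
$$

Consequently $\frac34\rho-\frac t4\le\rho[w_h]\le\frac54\rho+\frac t4$. Adding $t/2$ gives (3.1) at step $j+1$.

*Step 5: the goal.* Take $\sigma=1$ and $\gamma=\psi$ in Step 2. Since $|D^i\psi|\le C_i\operatorname{dist}(\cdot,\mathcal C)^{-i}$, we have $\|\chi\omega\|_*\le C$. By (2.5) and (3.8),

$$
G(y^*,u^*)-G(y_h,u_h)=-(\chi\omega,R)+(\psi_1,(S-S_h)g_2).
$$

By (3.6) and (3.3), both terms are at most $C\nu\le Ct^4N$ in modulus. This is (3.4).

Finally, $\kappa<(k-1)/(k+3)$ means $2\kappa<2-2\theta$. Lemma 3.2 and (3.1) then give

$$
\int_\Omega(t/r)^{2-2\theta}\le C\sum_{i\ge0}2^{-(2-2\theta)i}\,|\{\rho\le2^it\}|\le Ct^{2\kappa}.
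$$

Hence $N_j\le Ct_j^{2\kappa-2}$ and $\eta_j\le Ct_j^{2+2\kappa}$. Summing the geometric bounds for $N_0,\dots,N_{j+1}$ proves (3.5). ∎

Take $k=5$ and stop at the last step that fits into a budget of $n$ queries. Together with Theorem 2.5 this gives the following result.

**Corollary 3.4.** *On the unit square, for a nonconstant smooth linear goal, $0\le\kappa<1/2$ and sufficiently large $M$,*

$$
e_n(G,\kappa)\simeq n^{-(1+\kappa)/(1-\kappa)}.
$$

The method is the same for all these goals and all these $\kappa$. Its error bound (3.4) requires no complementarity assumption.

## 4. Extension to $\kappa\ge1/2$

For $\kappa\ge1/2$, Theorem 3.3 with $k=5$ gives every exponent below three. The optimal exponent can be larger. The method that attains it uses $\kappa$ and exact applications of $S$, so the next theorem concerns the number of queries only.

**Theorem 4.1.** *On the unit square, for a nonconstant smooth linear goal, $1/2\le\kappa\le1$ and sufficiently large $M$,*

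$$
c\,n^{-\beta(\kappa)}\le e_n(G,\kappa)\le C\,n^{-\beta(\kappa)}(\log n)^C\qquad(n\ge2).
$$

*Proof of the lower bound.* By Theorem 2.5 and $Z_1\subset Z_\kappa$, it suffices to show $e_n(G,1)\ge cn^{-4}$.

In (2.12), choose $\varphi\not\equiv0$ supported in a small disc on which $|\psi|\ge c$. Choose $|\{\zeta<1\}|$ small, with $\zeta=1$ on that disc, and take a regular value $\delta<\max\varphi$. Then $\{w_*<0\}$ has small measure, so $\omega_*$ is uniformly close to $\psi$ by Lemma 2.1(a). Thus $\{w_*=0\}$ contains a closed $C^2$ curve near which $\omega_*$ has one sign and $|\omega_*|\ge c$.

Apply Lemma 2.2 with $w_0=w_*$, with $m=2n+2$ discs of radius $s\simeq1/n$ centered on this curve, and with the condition $(\chi_*\omega_*,d)=0$. In (2.10) we have $\|d\|_X\le Cs$ and $\|e\|_X\le Cs^{5/2}$. For large $n$, (2.9) shows that both sequences eventually lie in $Z_1$. By (2.6),

$$
G(v_1)-G(v_0)=(\omega_*,\mu_1).
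$$

If $|a_i|=1$, then $a_i(d+e)\ge s^2/2$ on $B(x_i,s/2)$. On the part of this disc where $0<-a_iw_*<s^2/4$ we therefore have $\mu_1\ge s^2/4$, and this part has measure at least $cs^3$. The discs contribute at least $cms^5\simeq s^4$ in modulus. By (2.9), the rest of $\Omega$ contributes at most $C\|e\|_\infty^2\le Cs^5$. ∎

*Proof of the upper bound.* Since $\beta(3/5)=4$, we may assume $1/2\le\kappa\le3/5$. In this proof, $\lesssim$ allows factors $C(\log n)^C$. We alternate between guessing the inactive set and improving an approximation of $Kv$.

*Step 1: guessing the inactive set.* Let $t\in[cn^{-2},1]$ be dyadic. Suppose that we know $\tilde v$ with $\|\tilde v\|\le C$ such that $\hat w=q+K\tilde v$ satisfies $\|w-\hat w\|_\infty\lesssim t^2$. We construct, with $\lesssim t^{2\kappa-2}$ queries, a set whose mismatch satisfies $\|\mu\|_1\lesssim t^{2+2\kappa}$.

A point value of $\hat w$ or of one of its first derivatives costs one query. By (A.1), $\nabla\hat w$ is bounded and log-Lipschitz. So there is a known $\Lambda$ with $1\le\Lambda\lesssim1$ such that

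- $\|w-\hat w\|_\infty\le\Lambda t^2$ and $|\nabla\hat w|\le\Lambda$;
- $\nabla\hat w$ oscillates by at most $\Lambda s$ on each square of side $s\ge t$.

For a dyadic square $Q$ of side $s\ge t$, let $P_Q$ be the affine Taylor polynomial of $\hat w$ at its center. Then $|w-P_Q|\le2\Lambda s^2$ on $Q$. Starting from $\Omega$, subdivide $Q$ if and only if

$$
s>t,\qquad\min_Q|P_Q|\le2\Lambda s^2,\qquad|\nabla P_Q|\le s^5/t^4. \tag{4.1}
$$

On each final square let $\mathcal I=\{P_Q<0\}$. Wherever $\mu\ne0$, both $|w|$ and $|P_Q|$ are at most $2\Lambda s^2$. Thus $\mu=0$ on $Q$ if the second condition fails. If the first or third fails, then

$$
\int_Q\mu\lesssim\min\{s^4,\ s^5/|\nabla P_Q|\}\le t^4.
$$

It remains to show that $\lesssim t^{2\kappa-2}$ squares are subdivided. Let $Q$ be one of them, and put $g=|\nabla P_Q|$. Let $Q'\supseteq Q$ be the largest dyadic square whose side $\ell$ satisfies $10\Lambda\ell\le g$. If there is none, put $Q'=Q$ and $\ell=s$. In both cases $g\le20\Lambda\ell$ and $\ell\le s^5/t^4$. It follows that $|w|\lesssim\ell^2$ on $Q'$. By (1.1), there are $\lesssim\ell^{2\kappa-2}$ such squares $Q'$ of side $\ell$.

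If $\ell>s$, then on $Q'$ one partial derivative of $\hat w$ has modulus at least $g/2$, while $|\nabla\hat w|\le2g$. Every subdivided square of side $s$ contains a point with $|\hat w|\le5\Lambda s^2\le gs$. Each row of such squares in the direction of that derivative therefore contains only boundedly many subdivided ones. Hence $Q'$ contains at most $C\ell/s$ of them, which is also true if $\ell=s$.

For each of the $O(\log^2n)$ pairs $(s,\ell)$, the number of subdivided squares is thus

$$
\lesssim\ell^{2\kappa-1}/s\le s^{10\kappa-6}t^{4-8\kappa}\le t^{2\kappa-2}.
$$

Here we used $1/2\le\kappa\le3/5$.

*Step 2: improving $\tilde v$.* Let $q',v'$ be as in (2.11), and let $\chi$ be the characteristic function of $\mathcal I$. The operator $H=(I+\chi K)^{-1}\chi=\chi(I+K\chi)^{-1}$ has norm at most one on $L^2(\Omega)$. With $n$ queries compute

$$
\tilde v=-Hq'-\Pi_nH(q-q').
$$

By (2.6),

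$$
K(v-\tilde v)=(I+K\chi)^{-1}K\mu-K(I-\Pi_n)H(q-q').
$$

The kernel of $K$ is bounded. The normalized sine eigenfunctions are uniformly bounded, so $K(I-\Pi_n)$ has norm at most $C(\sum_{j>n}j^{-4})^{1/2}\le Cn^{-3/2}$ from $L^2$ to $L^\infty$. Hence the new $\hat w$ satisfies

$$
\|w-\hat w\|_\infty\le C\big(\|\mu\|_1+n^{-5/2}\big). \tag{4.2}
$$

*Step 3: conclusion.* Start with $\tilde v=v'$, for which $\|w-\hat w\|_\infty\le C/n$. Perform four rounds, with

$$
t_i^2\simeq\max\{n^{-(3/2)^i},\,n^{-1/(1-\kappa)}\},\qquad i=0,1,2,3.
$$

Since $1+\kappa\ge3/2$ and $1/(1-\kappa)\le5/2$, (4.2) supplies the hypothesis of Step 1 for the next round. In total $\lesssim n$ queries are used, and the last round gives $\|\mu\|_1\lesssim n^{-\beta(\kappa)}$.

Output $g_0-(\chi\omega,q)$ with $\omega=(I+K\chi)^{-1}\psi$, at the cost of one more query. By (2.6) its error is at most $C\|\mu\|_1$. Dividing $n$ by a power of $\log n$ completes the proof. ∎

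## Appendix A. Finite element estimates on graded meshes

We prove Proposition 3.1. On the unit square, the kernels $\mathcal G_1$ and $\mathcal G_2$ of $S$ and $S^2$ are signed sums of four reflected fundamental solutions on the torus $\mathbb R^2/2\mathbb Z^2$. No reflected pole is closer than the original one. Hence $\mathcal G_2$ is bounded, and

$$
|D_{x'}^i\mathcal G_1(x,x')|+|D_{x'}^i\mathcal G_2(x,x')|\le C_i|x-x'|^{-i}\qquad(i\ge1). \tag{A.1}
$$

Both kernels are symmetric, so the same bounds hold for derivatives in $x$.

For every disc $B$ of radius $s$ centered in $\bar\Omega$, there is a harmonic quadratic polynomial $P$ with

$$
|Sg-P|+s|\nabla(Sg-P)|\le Cs^2\|g\|_\infty\qquad\text{on }B\cap\Omega. \tag{A.2}
$$

To see this, split $g$ into its parts inside and outside the doubled disc. By (A.1), the potential of the first part has gradient at most $Cs\|g\|_\infty$. The potential of the second is harmonic in $B\cap\Omega$, with third derivatives at most $C\|g\|_\infty/s$. Approximate the first by a constant and the second by its Taylor polynomial.

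Now let $\|g\|_\infty\le1$ and $e=(S-S_h)g$. Define

$$
\mathsf R=\max_T\Big(\|g+\Delta S_hg\|_{L^\infty(T)}+h_T^{-1}\|[\partial_nS_hg]\|_{L^\infty(\partial T\cap\Omega)}\Big).
$$

For $\xi\in W_0^{1,1}(\Omega)$ and $\xi_h\in V_h$, Galerkin orthogonality and integration by parts give

$$
|(\nabla e,\nabla\xi)|\le\mathsf R\sum_T\big(\|\xi-\xi_h\|_{L^1(T)}+h_T\|\xi-\xi_h\|_{L^1(\partial T)}\big). \tag{A.3}
$$

*Step 1: the error in terms of $\mathsf R$.* Choose $\xi=\mathcal G_1(x,\cdot)$ or $\xi=\mathcal G_2(x,\cdot)$, and let $\xi_h$ be its Scott–Zhang interpolant [20]. The term of $T$ in (A.3) is at most $Ch_T^i\|D^i\xi\|_{L^1(\tilde T)}$ for $1\le i\le k+1$, where $\tilde T$ is the patch of $T$. Use $i=1$ for elements near $x$ and $i=k+1$ for the others. This gives

$$
|e(x)|+|Se(x)|\le C\mathsf R\int_\Omega\Big(\frac{h(x')}{h(x')+|x-x'|}\Big)^{k+1}dx'.
$$

Where $|x-x'|\le r(x)$ we have $h(x')\le2h(x)$, so this region contributes at most $Ch(x)^2$. Elsewhere $r(x')\le2|x-x'|$, and the integrand is at most $C\varepsilon^{k+1}(t/|x-x'|)^{\theta(k+1)}$. Since $\theta(k+1)>2$, that region contributes at most

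$$
C\varepsilon^{k+1}r(x)^2(t/r(x))^{\theta(k+1)}\le Ch(x)^2.
$$

Thus

$$
|e|+|Se|\le C\mathsf Rh^2. \tag{A.4}
$$

*Step 2: $\mathsf R$ is bounded.* Let $I_h$ be the nodal interpolant and $e_h=I_hSg-S_hg$. Since $k\ge2$, (A.2) gives

$$
|Sg-I_hSg|+h|\nabla(Sg-I_hSg)|\le Ch^2.
$$

With (A.4) we get $|e_h|\le C(1+\mathsf R)h^2$. Let $T$ attain the maximum in $\mathsf R$. By (A.2) on $\tilde T$ and inverse estimates,

$$
\mathsf R\le C+Ch_T^{-2}\|\nabla e_h\|_{L^2(\tilde T)}. \tag{A.5}
$$

Let $L$ be large and $\varepsilon\le c/L$. Within distance $Lh_T$ of $T$ we then have $h\simeq h_T$. Interpolating a logarithmic cutoff yields a piecewise linear function $0\le\zeta\le1$ that is supported in this region, equals one on $\tilde T$, and satisfies $\|\nabla\zeta\|^2\le C/\log L$.

Let $\bar\zeta$ be the elementwise maximum of $\zeta$. On each element $T'$, an inverse estimate for $I_h((\zeta^2-\bar\zeta^2)e_h)$ gives

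$$
|\nabla I_h(\zeta^2e_h)-\bar\zeta^2\nabla e_h|\le C\bar\zeta\,|\nabla\zeta|\,\|e_h\|_{L^\infty(T')}.
$$

Test the relation $(\nabla e_h,\nabla\xi_h)=(\nabla(I_hSg-Sg),\nabla\xi_h)$ with $\xi_h=I_h(\zeta^2e_h)$ and apply Young's inequality. We obtain

$$
\|\bar\zeta\nabla e_h\|\le C\|\bar\zeta\nabla(I_hSg-Sg)\|+C(1+\mathsf R)h_T^2\|\nabla\zeta\|\le Ch_T^2\Big(L+\frac{1+\mathsf R}{\sqrt{\log L}}\Big).
$$

Insert this into (A.5) and fix $L$ large enough to absorb $\mathsf R$. Then $\mathsf R\le C$, and (A.4) becomes (3.2).

*Step 3: proof of (3.3).* Let $\|\varphi\|_*\le1$. In (A.3) take $\xi=S\varphi$ or $\xi=S^2\varphi$, and $\xi_h=I_h\xi$.

If $\rho\le4t$ on $T$, then $r\simeq t$ there, and (A.2) gives $|\xi-I_h\xi|\le C\varepsilon^2t^2$.

Otherwise choose $x\in T$ with $\rho(x)>4t$. The disc $B(x,\rho(x)/2)$ meets at most one side of $\Omega$, and on it $|D^i\varphi|\le C\rho(x)^{-i}$ for $i\le k$. Apply the scaled Schauder estimates [8] to $S\varphi-P$, with $P$ from (A.2). The boundary values of this function, if any, are a quadratic polynomial of size $O(\rho(x)^2)$. We obtain

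$$
|D^{k+1}S\varphi|\le C\rho(x)^{1-k}\qquad\text{on }\Omega\cap B(x,\rho(x)/4).
$$

On this set also $|D^iS\varphi|\le C\rho(x)^{-i}$ for $i\le k$. A second application therefore gives the displayed bound for $S^2\varphi$ on $\Omega\cap B(x,\rho(x)/8)$, which contains $T$. Since $\theta(k+1)=4-2\theta$,

$$
|\xi-I_h\xi|\le Ch^{k+1}r^{1-k}\le C\varepsilon^2t^2(t/r)^{2-2\theta}\qquad\text{on }T.
$$

The last bound thus holds on every element, and summation in (A.3) proves (3.3). ∎
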